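# Tight Minimax Rates for Split Federated Learning of Wide ReLU Networks with Private Front Ends

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the split federated learning (SFL) scheme of Xu et al., $K$ devices train an $L$-layer network, and no layer up to the highest split point $\ell$ is ever aggregated. Their convergence bound, which assumes strong convexity, charges a factor $\ell+(L-\ell)/K$ for this. We ask how far that factor can be improved for the test error of ReLU networks.

We determine the minimax excess error of binary classification in this architecture up to constant factors. The result holds with and without label noise, for arbitrary individual split points, and for exact or uniformly quantized uplinks. It assumes input and hidden widths in $[d,d^\gamma]$ with $d$ large, depth at most $d^\gamma$, and parameters that are real or have at least $\log_2d$ bits of precision. The constants depend only on $\gamma$.

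For equal widths and exact uplinks, the factor of Xu et al. cannot be improved, even by a learner that sees all raw data. For equal widths, real parameters and a common split point, quantizing activations to at most $\ell\log_2d$ bits changes the law. The sample size needed per device, relative to training alone, falls from order $\ell/L+1/K$ to order $(\ell/L)^2+1/K$.

## I. Introduction

### A. Background

SFL allows devices with little computing power to train a deep neural network together [2]. Each device evaluates the first few layers and uploads the resulting activations. A server evaluates the remaining layers.

Xu et al. [1] study a wireless version in which device $k$ has its own split point $\ell_k$. Only the layers above $\ell=\max_k\ell_k$ are aggregated, so every device keeps a private front end. In their Theorem 1, the split points enter the convergence bound through the factor
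$$\ell+\frac{L-\ell}{K}.\tag{1}$$
They interpret the growth of (1) as a loss of generalization, and therefore cap the split points in their latency minimization.

That theorem is an upper bound on the training loss of one algorithm for strongly convex objectives. It does not say whether private layers must cost this much test accuracy in a neural network. Nor does it account for the resolution of the uplink, which lies between the private and the shared parameters. This paper answers both questions in the minimax sense.

### B. Related Works

Convergence bounds for SFL with aggregated front ends are given in [3]–[5]. Liang et al. [6] use algorithmic stability to bound the generalization error of stochastic gradient training with smooth losses. In their protocols the front ends are averaged or passed between devices. These results concern particular algorithms. Activation quantization is used in [7] to save communication.

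Partially shared models are studied in multi-task learning. Baxter [8] considers a shared representation followed by private predictors. Ben-David and Schuller [9] consider private input transformations followed by a shared classifier, which is the order used in [1]. Aliakbarpour et al. [10] show that, when all tasks use the same private class, the sample complexity is governed by the Vapnik–Chervonenkis (VC) dimension of a joint class. Their bound has an additional logarithm in the noise-free case. They evaluate this dimension for linear representations with halfspace predictors.

For a single network with $W$ parameters, Maass [11] constructs examples of VC dimension $\Omega(W\log W)$, and Bartlett, Maiorov and Meir [12] obtain $\Omega(WL)$ by bit extraction. The work closest to our proofs is that of Bartlett, Harvey, Liaw and Mehrabian [13]. Their upper bound weights each parameter by its distance from the output. Their lower bound, $\Omega(WL\log(W/L))$, is for a specially designed architecture. Bit extraction at a prescribed uniform width appears in [14], and limited precision is studied in [15], [16].

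We use the counting method of [12], [13] and the storage ideas of [11]–[14]. SFL adds three requirements. The lower bound must hold for the given widths and the given set of private layers. One fixed back end must serve all devices, whatever their split points. Finally, the bounds must match when a quantizer separates a parameter from the output.

### C. Contributions

All results assume large, polynomially related widths, at most polynomial depth, and at least logarithmic precision (Assumption 1).

- We determine the minimax error for all split points, uplink resolutions, numbers of devices and sample sizes, with no logarithmic gap (Theorem 1). The main step is to find the private and shared capacities of the split network (Theorem 2).
- For equal widths and exact uplinks, we show that the sample complexity is proportional to (1). No training or aggregation rule improves this dependence in the worst case.
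- For equal widths, real parameters and coarsely quantized uplinks, we show that the dependence on a common split point becomes quadratic in $\ell/L$. In the same setting, lowering individual split points can increase the minimax error by a factor of order $L$.

These are statistical results. They are worst-case over data distributions, and error is measured against the best model of the same architecture. The upper bounds use centralized learners, which need not be computationally efficient.

### D. Organization

Section II defines the model and the problem. Section III states the theorems, Section IV applies them, and Section V concludes. The proofs are in the Appendix.

## II. System Model and Problem Formulation

### A. Split Federated Learning Model

Consider a fully connected network with $L\ge2$ layers, input dimension $n_0$, hidden widths $n_1,\dots,n_{L-1}$ and $n_L=1$. Layer $i$ has $W_i=n_i(n_{i-1}+1)$ parameters. Each hidden layer applies an affine map followed by $\sigma(x)=\max\{x,0\}$. The last layer is affine. The predicted label is $1$ if its value is positive and $0$ otherwise. Inputs are real vectors and arithmetic is exact.

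Device $k\in\{1,\dots,K\}$ splits the network after layer $\ell_k\in\{1,\dots,L-1\}$, and $\ell=\max_k\ell_k$. As in [1], layers $1,\dots,\ell$ have a private copy for each device, and layers $\ell+1,\dots,L$ are shared. Thus layers $\ell_k+1,\dots,\ell$ run on the server but are private to device $k$.

**Assumption 1.** Fix $\gamma\ge1$. Let $d\ge d_0(\gamma)$, where $d_0(\gamma)$ is a sufficiently large constant, and put $\lambda=\log_2d$.

- We have $d\le n_i\le d^\gamma$ for $0\le i<L$, and $L\le d^\gamma$.
- The parameters have precision $P\in[\lambda,\infty]$. If $P=\infty$, they range over $\mathbb R$. Otherwise they range over a set of at most $2^{\gamma P}$ real numbers that contains all integers of magnitude at most $2^P$.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $\gamma$.

### B. Communication Model

The uplink of a device is either *exact* or *quantized*. An exact uplink delivers the activations unchanged. A quantized uplink uses $q_k\ge1$ bits per activation, so that $\sigma$ in layer $\ell_k$ is replaced by
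$$\varphi_k(x)=\min\{\lfloor\sigma(x)\rfloor,\ 2^{q_k}-1\}.$$
The quantizer is part of the model and is also used at test time. We set $s_k=\ell_k$ for a quantized uplink and $s_k=0$ for an exact one.

### C. Problem Formulation

A choice of all parameters gives classifiers $f=(f_1,\dots,f_K)$. Let $\mathcal H$ be the set of these tuples. Device $k$ holds $M\ge1$ samples from a distribution $\mathcal D_k$ on $\mathbb R^{n_0}\times\{0,1\}$, and all samples are independent. The test error is
$$\operatorname{err}(f)=\frac1K\sum_{k=1}^K\Pr_{(x,y)\sim\mathcal D_k}\{f_k(x)\ne y\},$$
and $\widehat{\operatorname{err}}(f)$ is the corresponding training error.

A *learner* is any randomized rule that maps all $KM$ samples to $K$ classifiers $\hat f$, which need not be networks. Every SFL training protocol is a learner. We study
$$\text{(P1)}\qquad\mathcal E=\inf_{\hat f}\ \sup_{\mathcal D_1,\dots,\mathcal D_K}\Big[\mathbb E\operatorname{err}(\hat f)-\inf_{f\in\mathcal H}\operatorname{err}(f)\Big].$$
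Its noise-free version $\mathcal E_0$ restricts the supremum to distributions for which some $f\in\mathcal H$ has zero error. We also study the uniform generalization gap
$$\mathcal G=\sup_{\mathcal D_1,\dots,\mathcal D_K}\mathbb E\sup_{f\in\mathcal H}\big|\operatorname{err}(f)-\widehat{\operatorname{err}}(f)\big|.$$

## III. Generalization Analysis

### A. Minimax Test Error

Define
$$\rho_i=\min\{P,(L-i+1)\lambda\},\qquad
\rho_{k,i}=\begin{cases}\min\{P,(s_k-i+1)\lambda+q_k\},&i\le s_k,\\ \rho_i,&i>s_k.\end{cases}$$
Up to constants, these are the numbers of bits of a parameter in layer $i$ that the network can read. Each layer reads about $\lambda$ bits. A quantizer reads $q_k$ more and hides the rest from all later layers. A very fine quantizer can read more than an exact uplink does, because its thresholds are additional nonlinearities. Put
$$V_k=\sum_{i=1}^{\ell}W_i\rho_{k,i},\qquad V_0=\sum_{i=\ell+1}^{L-1}W_i\rho_i,\qquad\Lambda_k=V_k+\frac{V_0}{K}.\tag{2}$$

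**Theorem 1.** *Under Assumption 1, for all $K$, $M$, split points and uplinks,*
$$\mathcal E_0\asymp\frac1K\sum_{k=1}^K\min\Big\{1,\frac{\Lambda_k}{M}\Big\},\qquad
\mathcal E\asymp\mathcal G\asymp\frac1K\sum_{k=1}^K\min\Big\{1,\sqrt{\frac{\Lambda_k}{M}}\Big\}.$$
*If all devices have the same split point and the same uplink, the order of $\mathcal G$ is attained with $\mathcal D_1=\dots=\mathcal D_K$.*

*Proof.* See Appendix A. ∎

When all $\Lambda_k$ equal $\Lambda$, a sufficiently small error $\varepsilon$ therefore takes $\Theta(\Lambda/\varepsilon)$ samples per device without noise and $\Theta(\Lambda/\varepsilon^2)$ with noise.

### B. Capacity of the Split Network

For a set $S$ of devices, let $\mathcal H_S$ be the class of maps $(k,x)\mapsto f_k(x)$ on $S\times\mathbb R^{n_0}$ with $f\in\mathcal H$. A set of points is *shattered* if the class realizes all its labelings. The VC dimension is the largest size of a shattered set.

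**Theorem 2.** *Under Assumption 1, the following hold.*

*(a) For every nonempty $S$, $\operatorname{VCdim}(\mathcal H_S)\lesssim V_0+\sum_{k\in S}V_k$.*

*(b) There are one setting of the shared layers and finite input sets $X_1,\dots,X_K$ with $|X_k|\gtrsim V_k$ such that every labeling of $X_k$ is realized by some setting of the private layers of device $k$.*

*(c) If $V_0>0$, there is a finite input set $X_0$ with $|X_0|\gtrsim V_0$ such that every labeling of $X_0$ is realized at all devices simultaneously by some $f\in\mathcal H$.*

*Each set in (b) and (c) has at least two points.*

*Proof.* See Appendix B. ∎

Part (b) shows that the cost $V_k$ remains even when the back end is known in advance. With exact uplinks and high precision, the depth of the shared back end multiplies the capacity of every private parameter, and additional devices do not reduce this cost.

## IV. Impact of Split Points and Uplinks

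In this section Assumption 1 holds and $n_0=\dots=n_{L-1}=d$.

### A. Exact Uplinks

Since $\rho_1(L-i+1)/L\le\rho_i\le\rho_1$, we have $\sum_{i\le j}\rho_i\asymp j\rho_1$ for every $1\le j<L$. Writing $\Lambda_k=(1-1/K)V_k+(V_k+V_0)/K$ gives
$$\Lambda_k\asymp d^2\min\{P,L\lambda\}\Big(\ell+\frac{L-\ell}{K}\Big).\tag{3}$$
Thus (1) is the order of the dependence on $\ell$ and $K$ at every admissible precision. Relative to training alone ($K=1$), the sample size per device is of order $\ell/L+1/K$. A saving of order $K$ is possible if and only if $\ell\lesssim L/K$. In this sense, a cap on the split points such as the one in [1] is necessary for every learner.

### B. Quantized Uplinks

Let every device split at $\ell$ and use $q$ bits. Summing in the same way gives
$$V_k\asymp d^2\ell\min\{P,\ell\lambda+q\},$$
compared with $d^2\ell\min\{P,L\lambda\}$ for exact uplinks. If $P\le\ell\lambda$, the two agree. For real parameters and $q\le\ell\lambda$, however,
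$$\Lambda_k\asymp d^2L^2\lambda\Big[\Big(\frac\ell L\Big)^2+\frac1K\Big].\tag{4}$$
Here we used $V_0+d^2\lambda\asymp d^2\lambda(L-\ell)^2$ and $L^2\le2\ell^2+2(L-\ell)^2$.

A saving of order $K$ is now possible if and only if $\ell\lesssim L/\sqrt K$. The cap on the split point is larger by a factor of order $\sqrt K$. This comparison concerns estimation error only: quantization also changes $\mathcal H$, and may change the best error attainable within it.

### C. Individual Split Points

Take real parameters, quantized uplinks with $q_k\le\lambda$, $L\ge4$ and $\ell\le L/2$. Then (2) gives
$$\Lambda_k\asymp d^2\lambda\Big[\ell_k^2+(\ell-\ell_k)L+\frac{L^2}{K}\Big].\tag{5}$$
The middle term comes from the private layers on the server, which lie after the quantizer.

For example, let $K\ge L^2$ and $M\ge d^2L\lambda$. If all devices split at layer 2, then $\mathcal E_0\asymp d^2\lambda/M$. If all but one of them move down to layer 1, then $\mathcal E_0\asymp d^2L\lambda/M$. The minimax error grows by a factor of order $L$, although (1) has not changed.

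## V. Conclusion

Under Assumption 1, we determined the minimax test error of SFL with private front ends up to constant factors. For equal widths, three conclusions follow. First, with exact uplinks the factor $\ell+(L-\ell)/K$ of [1] is a statistical limit for every learner. Second, with real parameters and a common split point, coarse quantization replaces the relative cost $\ell/L$ by $(\ell/L)^2$. Third, private layers left on the server do not benefit from quantization, so unequal split points can be much more costly than equal ones. Whether gradient-based SFL attains these rates is not addressed here.

## Appendix

### A. Proof of Theorem 1

#### 1) Additional notation and known results

Write
$$\Psi_\alpha=\frac1K\sum_k\min\{1,\Lambda_k/M\}^\alpha,\qquad\Lambda_*=\min_k\Lambda_k.$$
Then $\Lambda_*\ge\max\{1,V_0/K\}$. We use Theorem 2 and two known facts about a binary class of VC dimension at most $D$, where $D\ge1$.

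- **Uniform convergence.** For $N$ independent examples, the expected supremum over the class of the absolute difference between the training error and its mean is $O(\sqrt{D/N})$. This follows from symmetrization and the VC bound on Rademacher averages [17, Sec. 3]. Neither step requires identical distributions.
- **One-inclusion prediction [18].** There is a prediction rule, invariant under reordering of its training examples, with the following property. In any finite sequence labeled by a member of the class, at most $D$ examples are mispredicted when the rule is trained on all the others.

Empirical risk minimization gives $\mathcal E\le2\mathcal G$. For the two displayed formulas, it therefore suffices to bound $\mathcal E_0$ and $\mathcal E$ from below and $\mathcal E_0$ and $\mathcal G$ from above.

#### 2) Lower bounds

We recall two standard priors [19, Ch. 14] for one learning problem with $N$ samples on a set $X$ of $m\ge2$ points.

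*Without noise,* label $X$ uniformly at random. Give mass $1/(2N)$ to each of $m'=\min\{m-1,N\}$ points, and the remaining mass to another point. Each of the $m'$ points is unseen with probability at least $1/2$, and is then misclassified with probability $1/2$. The expected error of any learner is at least
$$\frac{m'}{8N}\ge\frac1{16}\min\{1,m/N\}.$$

*With noise,* let $x$ be uniform on $X$ and let $\Pr(y=1\mid x)=1/2\pm\delta$. The signs are independent and uniform, and $\delta=\frac18\min\{1,m/N\}^{1/2}$. The sample laws for two sign vectors that differ at one point have Kullback–Leibler divergence
$$\frac Nm\,2\delta\ln\frac{1+2\delta}{1-2\delta}\le\frac{32N\delta^2}{3m}\le\frac16.$$
By Pinsker's inequality, their total variation distance is below $1/2$. Each sign is therefore misjudged with probability at least $1/4$, at a cost of $2\delta/m$. The expected excess over the Bayes error is at least $\frac1{16}\min\{1,m/N\}^{1/2}$.

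Let $\alpha=1$ without noise and $\alpha=1/2$ with noise. First draw the $\mathcal D_k$ independently from these priors on the sets $X_k$, with $N=M$. By Theorem 2(b), one member of $\mathcal H$ realizes all the Bayes classifiers. For device $k$, the other devices' samples are independent randomness. This gives the lower bound
$$\frac1{16K}\sum_k\min\{1,|X_k|/M\}^\alpha.$$

If $V_0>0$, we can instead give all devices one distribution, drawn from the prior on $X_0$ with $N=KM$. Theorem 2(c) then gives the lower bound
$$\frac1{16}\min\{1,|X_0|/(KM)\}^\alpha.$$
The function $x\mapsto\min\{1,x\}^\alpha$ is subadditive, so the larger of the two bounds is $\gtrsim\Psi_\alpha$.

#### 3) Upper bound on the generalization gap

If $\Lambda_*>M$, then $\Psi_\alpha=1$ and both upper bounds are trivial. Assume from here through part 4 that $\Lambda_*\le M$. Then $(\Lambda_*/M)^\alpha\le\Psi_\alpha$.

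Devices with $\Lambda_k>M$ contribute at most $1/K$ each to the gap, and hence at most $\Psi_{1/2}$ in total. Partition the others into groups
$$S_g=\{k:\ \Lambda_k\le M,\ 4^g\Lambda_*\le\Lambda_k<4^{g+1}\Lambda_*\},\qquad g\ge0,$$
and put $\pi_g=|S_g|/K$. Theorem 2(a) gives $\operatorname{VCdim}(\mathcal H_{S_g})\lesssim K\Lambda_*(1+4^g\pi_g)$ for a nonempty group. By uniform convergence, its contribution is at most a constant times
$$\pi_g\sqrt{\frac{K\Lambda_*(1+4^g\pi_g)}{K\pi_gM}}
\le\sqrt{\frac{\Lambda_*}{M}}\big(\sqrt{\pi_g}+2^g\pi_g\big)
\le\sqrt{\frac{\Lambda_*}{M}}\big(2^{-g}+2^{g+1}\pi_g\big).$$
The sum over $g$ is at most $4\Psi_{1/2}$. Hence $\mathcal G\lesssim\Psi_{1/2}$.

#### 4) Upper bound without noise

Let $S=\{k:\Lambda_k\le M\}$, $D=\operatorname{VCdim}(\mathcal H_S)$ and $N=\lfloor|S|M/4\rfloor$. The learner draws $N$ indices independently and uniformly from $S$.

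To predict at $(k,x)$ with $k\in S$, it appends $k$ to this list and deletes all occurrences of every device that appears more than $M$ times. If $k$ survives, it assigns a distinct sample of the corresponding device to each surviving training index and applies the one-inclusion rule for $\mathcal H_S$. In all other cases it predicts $0$.

Let the test device be uniform on $S$. The procedure is then equivalent to drawing $N+1$ independent examples from the mixture over $S$ and applying a deletion rule that is symmetric in them. By exchangeability, the test example survives and is mispredicted with probability at most $D/(N+1)$. It is deleted with probability at most
$$\binom NM|S|^{-M}\le(e/4)^M\le1/M.$$
Therefore
$$\mathcal E_0\le\frac{K-|S|}{K}+\frac{4D}{KM}+\frac1M\lesssim\Psi_1,$$
by Theorem 2(a) and $\max\{1,V_0/K\}/M\le\Psi_1$.

#### 5) Completing the proof of Theorem 1

Suppose that all devices have the same split point and uplink. We may then take $X_1=\dots=X_K=X$. Let every $\mathcal D_k$ be uniform on $X\times\{0,1\}$, so that every model has test error $1/2$. By Theorem 2(b), some model fits the majority training label at every pair $(k,x)$.

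For one such pair, let $Z$ be the difference between the two label counts, and put $\mu=M/|X|$. Then $\mathbb EZ^2=\mu$ and $\mathbb EZ^4\le\mu+3\mu^2$. Hölder's inequality gives $\mathbb E|Z|\ge\mu/\sqrt{1+3\mu}$. The expected gap is thus at least
$$\frac{|X|\,\mathbb E|Z|}{2M}\ge\frac14\min\{1,|X|/M\}^{1/2}.$$
If $V_0>0$, the same argument applies to $X_0$ and the $KM$ pooled samples. The larger of the bounds is $\gtrsim\Psi_{1/2}$. ∎

### B. Proof of Theorem 2

#### 1) Proof of part (a)

We use the following form of Warren's bound [12, Lemma 1], also stated in [13]. For $m$ polynomials $p_1,\dots,p_m$ of degree at most $L$ in $D\le m$ real variables, the vector $(\mathbf 1\{p_a>0\})_{a\le m}$ takes at most $2(2emL/D)^D$ values. Padding the list when $m<D$ gives the bound
$$\big(4eL(1+m/D)\big)^D\qquad\text{for all }m\ge0,\ D\ge1.\tag{6}$$

A *block* is a shared layer or a private layer of a device in $S$. Give a shared block the weight $W_i\rho_i$ and a private block the weight $W_i\rho_{k,i}$. Let $U$ be the total weight, including the output layer. That layer has weight $W_L\lambda\le W_{L-1}\lambda$, so
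$$U\le2\Big(V_0+\sum_{k\in S}V_k\Big).$$

Fix $N$ points $(k,x)$. If $P<\infty$, first fix the parameters of all blocks whose value of $\rho$ equals $P$. There are at most $2^{\gamma U}$ ways to do so. Treat the remaining parameters as real variables, and partition their space in the following stages.

- For each $k\in S$ and $j=1,\dots,s_k$, one stage treats layer $j$ on the points of device $k$. It records which pre-activations are positive if $j<s_k$, and the quantizer outputs if $j=s_k$.
- Then, for $j=1,\dots,L$, one joint stage records which pre-activations of layer $j$ are positive, on the points of all devices with $s_k<j$.

Given the outcomes of the earlier stages, the pre-activations in a stage are fixed polynomials of degree at most $L$. In a stage of the first kind, they involve only layers $1,\dots,j$ of device $k$. In a joint stage the quantizer outputs are constants. The polynomials then involve only blocks with layer index at most $j$ that do not lie at or before a quantizer.

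For a stage $\tau$, let $D_\tau$ be the number of these variables and $N_\tau$ the number of points treated. Put $q_\tau=q_k$ if the stage treats the quantizer of device $k$, and $q_\tau=0$ otherwise. Its outcome is determined by the signs of at most $2^{q_\tau}d^\gamma N_\tau$ polynomials.

A variable in layer $i\le s_k$ of device $k$ is counted in $s_k-i+1$ stages, one of which treats the quantizer. Any other variable in layer $i$ is counted in $L-i+1$ joint stages. Each point is treated once per layer. Hence
$$\sum_\tau D_\tau(\lambda+q_\tau)\le U,\qquad\sum_\tau N_\tau\le NL.\tag{7}$$

A stage with $D_\tau=0$ has one outcome. For the others, use (6) and the inequality $\log_2(1+x)\le\log_2(4L)+x/(2L)$. The binary logarithm of the number of outcomes is at most
$$D_\tau\Big[\log_2(4eLd^\gamma)+q_\tau+\log_2\Big(1+\frac{N_\tau}{D_\tau}\Big)\Big]
\le(3\gamma+2)D_\tau(\lambda+q_\tau)+\frac{N_\tau}{2L}.$$
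The last stage determines all labels. By (7), there are at most $2^{(4\gamma+2)U+N/2}$ labelings. A shattered set therefore has $N\le(8\gamma+4)U$, which proves (a).

#### 2) Additional notation for parts (b) and (c)

We give three ways of storing labels in the parameters, called *codes*. They share one layout, so that one back end can serve all of them. Put
$$r=\lfloor\lambda/8\rfloor,\qquad R=2^r,\qquad\nu_j=R\Big\lfloor\frac{n_j}{32R}\Big\rfloor,\qquad\omega_j=\nu_{j-1}\nu_j.$$
For large $d$ we have $r\ge\max\{3,\lambda/16\}$ and $n_j/64\le\nu_j\le n_j/32$ for $j<L$. Thus $\omega_j\asymp W_j$ for each hidden layer. Write $\operatorname{bit}_t(a)$ for the coefficient of $2^t$ in the binary expansion of $a$.

*Queries.* A query consists of a real number $\xi\in(0,1]$ and an address $(i,u,v,p,t)$ of nonnegative integers, with $1\le i<L$, $u<\nu_{i-1}$, $v,p<d^\gamma$ and $t<r$. The first four fields are written in binary, and $t$ is written as an indicator vector. The address has $A=4\lceil\gamma\lambda\rceil+r$ bits, and $A+2\le d^{1/4}$ for large $d$.

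For a condition that prescribes the values of some fields, let $\Delta(\cdot)$ be the Hamming distance from those values. It is an affine function of the address bits, with coefficients in $\{0,\pm1\}$ and an integer constant term in $[0,A]$. It is zero if the condition holds and at least one otherwise.

*Selectors and tables.* The input vector consists of the address bits, $\xi$, and the numbers $\eta_{0,u'}=\xi\mathbf 1\{i=1,u=u'\}$ for $u'<\nu_0$, padded with zeros. Each hidden layer $j$ copies the address and $\xi$, and computes the selectors
$$\eta_{j,u'}=\sigma\big(\xi-\Delta(i=j+1,u=u')\big)=\xi\mathbf 1\{i=j+1,u=u'\},\qquad u'<\nu_j.$$
A *table* in layer $j$ is a $\nu_{j-1}\times\nu_j$ array $w^{(j)}$ of nonnegative integers. Using its entries as weights, a unit of layer $j$ can form
$$T_{j,v'}=\sum_{u'}w^{(j)}_{u'v'}\eta_{j-1,u'}.$$
This equals $\xi w^{(j)}_{uv'}$ if $i=j$, and zero otherwise.

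*Flags.* In hidden layer $j$, reserve $\lfloor n_j/4\rfloor$ *plus units* and as many *minus units*. The *flag* $y_j$ is the sum of the plus units minus the sum of the minus units, and $y_0=0$. One plus unit has pre-activation $y_{j-1}$ and carries the previous flag. The output layer computes $y_{L-1}$. In all codes the flags are nonnegative integers. A quantizer preserves whether a carried flag is positive, and it preserves the address bits.

*Space.* Reserve $\nu_j+2R$ further units, called *word units*. Together with the address, $\xi$ and the selectors, they occupy $A+1+2\nu_j+2R\le n_j/2$ units. Each code uses at most $2\nu_j+rR+3\le\lfloor n_j/4\rfloor$ units of each sign. All positions are fixed in advance, and unused units have zero parameters.

#### 3) The depth code

This code adapts the bit extraction of [12], [13]. We describe it for a network without a quantizer. Fix an end layer $J\le L-1$, and put
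$$h=\Big\lfloor\frac P{4r}\Big\rfloor,\qquad H=R^{\min\{h,L\}},\qquad g_j=\min\{h,J-j\},\qquad B_j=R^{J-j},$$
where $h=\infty$ if $P=\infty$. The table in layer $j\le J$ has entries below $R^{g_j}$. The queries have $\xi=1$, $i<J$, $v<\nu_i$ and $p<g_i$.

For integer $x$, the function $\theta(x)=\sigma(x+1)-\sigma(x)$ equals $\mathbf 1\{x\ge0\}$. Call layer $j\le J$ *decoding* if $J-j<h$. Starting from $z_0=0$, define for $j\le J$
$$z_j=\sigma(z_{j-1})+\sum_{v'<\nu_j}\sigma\big(T_{j,v'}-H\Delta(v=v')\big)-B_j\sum_{a=1}^{R-1}\theta(z_{j-1}-aB_j),\tag{8}$$
where the last sum is present only in decoding layers. Each occurrence of $\sigma$ is a word unit of layer $j$. Thus $z_j$ is a linear function of that layer, with coefficients that do not depend on the tables.

Let $w=w^{(i)}_{uv}$. We claim that $z_j=0$ for $j<i$ and that $z_j=w\bmod B_j$ for $i\le j\le J$. The first sum in (8) equals $w<B_i$ when $j=i$ and vanishes otherwise, which proves the claim up to layer $i$. For $j>i$ there are two cases.

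- If layer $j$ is not decoding, then $w<R^h\le B_j$ and the value is copied.
- If it is decoding, then $z_{j-1}<RB_j$. The last sum equals $\lfloor z_{j-1}/B_j\rfloor$, which is the digit of $w$ in position $J-j$ in base $R$. Equation (8) removes this digit.

Each decoding layer also adds to the flag
$$\sum_{t'<r}\sum_{a=1}^{R-1}\big[\operatorname{bit}_{t'}(a)-\operatorname{bit}_{t'}(a-1)\big]\,\theta\big(z_{j-1}-aB_j-H\Delta(p=J-j,\ t=t')\big).\tag{9}$$
This uses at most $rR$ units of each sign. Since $z_{j-1}<H$, only terms with $j=J-p$ and $t'=t$ can be nonzero. Because $p<g_i$, this layer is decoding and comes after layer $i$. The sum over $a$ telescopes, so the final flag is $\operatorname{bit}_{rp+t}(w)$.

Different queries read different table bits. Hence the code shatters $\omega_i\,r\min\{h,J-i\}$ queries for each $i<J$, simultaneously over $i$. Its parameters are integers of magnitude at most $H(A+2)\le2^{P/2}$.

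#### 4) The quantizer code

Let device $k$ have a quantized uplink, and put $g=\min\{q_k,\lfloor P/4\rfloor\}$, so that $g=q_k$ if $P=\infty$. The tables in layers $j\le s_k$ have entries below $2^g$. The queries have $i\le s_k$, $v<\nu_i$, $p=t=0$ and $\xi=2^{-b-1}$ for an integer $0\le b<g$.

Put $x_{j,v'}=T_{j,v'}-2^g\Delta(v=v')$. This equals $\xi w^{(i)}_{uv}$ when $(j,v')=(i,v)$, and is nonpositive otherwise. In layers $j<s_k$, word units compute
$$z_j=\sigma(z_{j-1})+\sum_{v'}\sigma(x_{j,v'}),\qquad z_0=0.$$

In layer $s_k$, one plus unit and two minus units compute $\chi(x)=\varphi_k(2x)-2\varphi_k(x)$. This function vanishes for $x\le0$. For an integer $0\le w<2^g$ there is no clipping, and
$$\chi(2^{-b-1}w)=\lfloor w/2^b\rfloor-2\lfloor w/2^{b+1}\rfloor=\operatorname{bit}_b(w).$$
Set the flag of layer $s_k$ to $\chi(z_{s_k-1})+\sum_{v'}\chi(x_{s_k,v'})$. It equals $\operatorname{bit}_b(w^{(i)}_{uv})$.

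The code therefore shatters $g\sum_{i\le s_k}\omega_i$ queries. Its parameters are integers of magnitude at most $2^{g+1}A\le2^P$.

#### 5) The position code

The depth code stores nothing in the layers nearest to the output or to a quantizer. For these layers we store permutations in the weights, an idea that goes back to [11].

Fix a set $\mathcal I$ of hidden layers. In each layer $j\in\mathcal I$, index the columns of the table by pairs $(\beta,a)$ with $\beta<\nu_j/R$ and $a<R$. For each $(u',\beta)$, let $a\mapsto w^{(j)}_{u',(\beta,a)}$ be a permutation of $\{0,\dots,R-1\}$. The queries have $\xi=1$, $i\in\mathcal I$, $v<\nu_i/R$ and $p<R$. Define
$$x_{j,\beta,a}=T_{j,(\beta,a)}-p-R\big[\Delta(i=j,v=\beta)+1-\operatorname{bit}_t(a)\big].$$
This is an affine function of layer $j-1$, since $p$ is linear in its lowest $r$ bits and $\operatorname{bit}_t(a)$ is linear in the indicator vector of $t$. It is an integer that is at most $R-1$. It vanishes exactly when
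$$i=j,\qquad v=\beta,\qquad\operatorname{bit}_t(a)=1,\qquad w^{(j)}_{u,(\beta,a)}=p.$$

For each $(\beta,a)$, with $x=x_{j,\beta,a}$, layer $j$ adds to the flag
$$\sigma(x+1)-2\sigma(x)+\sigma(x-1)=\mathbf 1\{x=0\}.$$
This takes two plus units and two minus units. It also works in a quantized layer with $Q=2^{q_k}-1\ge R$, since these units take integer values at most $R$. If $Q<R$, that layer adds instead
$$\varphi_k(Q(x+1))-\varphi_k(Qx)=Q\,\mathbf 1\{x=0\}.$$
All parameters are integers of magnitude at most $R^2(A+2)\le2^P$. The predicted label is bit $t$ of the position at which the permutation indexed by $(i,u,v)$ takes the value $p$.

For fixed $(i,u,v)$, the labels of the $Rr$ queries determine the permutation. So there are $R!\ge(R/e)^R\ge2^{Rr/2}$ labelings. By the Sauer–Shelah lemma, a family of labelings of $m$ points with VC dimension at most $m/10$ has at most $\sum_{a\le m/10}\binom ma\le2^{0.47m}$ members. Hence at least $Rr/10$ of these queries are shattered.

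The permutations for different triples can be chosen independently. The code therefore shatters at least $\frac r{10}\sum_{i\in\mathcal I}\omega_i$ queries.

#### 6) Completing the proof of Theorem 2

For (b), fix the shared layers to be those of the depth code with $J=L-1$ and with zero tables in layers above $\ell$. If the word units of layer $\ell$ are zero, then (8) and (9) vanish in all later layers. The shared layers then output the label $\mathbf 1\{y_\ell>0\}$.

Device $k$ has four options for its private layers.

1. It uses the depth code with $J=L-1$, with nonzero tables and queries only in layers $s_k<i\le\ell$. If it has a quantizer, every unit of that layer equals $0$ or $1$, so the quantizer has no effect.
2. If $s_k\ge3$, it uses the depth code with $J=s_k-1$. Again every unit of the quantized layer equals $0$ or $1$.
3. If $s_k\ge1$, it uses the quantizer code.
4. It uses the position code with $\mathcal I=\{1,\dots,\ell\}$.

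Option 1 agrees with the shared layers by construction. In options 2–4 the word units of layer $\ell$ are zero, so the same shared layers output the correct label. The options shatter sets of sizes at least
$$\sum_{s_k<i\le\ell}\omega_i r\min\{h,L-1-i\},\qquad\sum_{i<s_k}\omega_i r\min\{h,s_k-1-i\},$$
$$\sum_{i\le s_k}\omega_i\min\{q_k,\lfloor P/4\rfloor\},\qquad\frac r{10}\sum_{i\le\ell}\omega_i,$$
respectively. The sum for an unavailable option is zero.

We have $\omega_i\asymp W_i$, $r\ge\lambda/16$, $rh\ge P/8$ and $\lfloor P/4\rfloor\ge P/8$. Moreover,
$$\rho_i\le2\lambda+\min\{P,(L-1-i)\lambda\}\qquad(i<L),\tag{10}$$
$$\rho_{k,i}\le2\lambda+\min\{P,\lambda\max(s_k-1-i,0)\}+\min\{P,q_k\}\qquad(i\le s_k).$$
So the four sizes add up to $\gtrsim V_k$. Taking $X_k$ to be the largest of the four sets proves (b).

For (c), put nonzero tables and queries only in layers $\ell<i<L$. Use either the depth code with $J=L-1$ or the position code with $\mathcal I=\{\ell+1,\dots,L-1\}$. Every unit in layers $1,\dots,\ell$ then equals $0$ or $1$. All devices therefore compute the same labels, whatever their uplinks. By (10), the larger of the two shattered sets has size $\gtrsim V_0$.

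In both parts, the position code alone supplies at least two points when $d$ is large. ∎
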